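# Detecting explosive regimes and infinite moments in weak Markov-switching AR(1) models from their autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order autoregressions whose coefficients follow a hidden Markov chain with $K$ regimes and whose errors are merely uncorrelated. The autocovariances do not determine the parameters, but we show that they can prove that a regime is explosive and that a moment is infinite. If no regime is explosive, every variance ratio is below $1+2/\sqrt3$, and this constant is optimal. If the moment of order $\beta>2$ is finite, the largest possible variance ratio is of exact order $\{\beta/(\beta-2)\}^{K-1}$, hence of order $2^K$ for the fourth moment. This gives an upper bound on the tail index in terms of second moments alone. No lower bound exists once one more regime is allowed.

**Keywords:** Weak AR models, Markov-switching models, Explosive regimes, Variance ratio, Tail index, Partial identification.

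## 1. Introduction

Many time series alternate between calm periods and bursts of rapid growth. Markov-switching models, popularized by Hamilton (1989), describe this behaviour well, because they can be stationary even though some autoregressive coefficients exceed one in modulus. Such *explosive* regimes produce heavy tails, and so they decide which moments exist and which limit theorems apply.

The passage from the parameters to the moments is well understood. Yao and Attali (2000) and Francq and Zakoïan (2001) gave spectral conditions for the existence of moments; see Tai (2026) for a recent treatment. De Saporta (2005) extended the tail theory of Kesten (1973) and Goldie (1991) to Markovian coefficients, and Beare and Toda (2022) and Alsmeyer and Behme (2026) treat related models. These results all start from known parameters. In the other direction, Francq and Zakoïan (2001) and Zhang and Stine (2001) showed that the autocovariances are those of an ARMA process, whose orders bound the number of regimes from below. Riechers and Crutchfield (2021) obtain a similar bound for hidden Markov models by counting spectral peaks.

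Boubacar Maïnassara, Bra and Rabehasaina (2025), hereafter BBR, study the autoregressive hidden Markov chain model of order one with uncorrelated errors, or weak ARHMC(1) model. Their 2026 paper treats higher orders. They estimate the model from its autocovariances, assume a spectral condition that ensures a finite fourth moment, and report explosive regimes in wind speed data. However, the autocovariances depend on the $K^2+K$ parameters only through $2K$ functions (Remark 1), so a fitted coefficient cannot be taken at face value. This raises a question that we have not found in the literature:

> *Can the autocovariances alone establish that some regime is explosive, or that the fourth moment is infinite?*

We show that they can, and there are two main results. Theorem 1 gives the exact threshold above which a variance ratio proves that an explosive regime exists, whatever the number of regimes. Theorem 2 determines, up to a factor independent of $K$, the largest variance ratio compatible with a finite moment of a given order. The resulting lower bound on the number of regimes can exceed the ARMA bound by any amount.

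Section 2 presents the model and Section 3 the variance ratios. The main results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2. Model and assumptions

Let $K\ge2$ and consider
$$X_t=a(\Delta_t)X_{t-1}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z,\tag{2.1}$$
where $\Delta_t\in\mathcal S=\{1,\dots,K\}$. Write $a_i=a(i)$, $f_i=f(i)\neq0$, $A=\operatorname{diag}(a_i)$ and $|A|=\operatorname{diag}(|a_i|)$. The spectral radius is denoted by $\rho$. We assume the following throughout.

- **(A1)** $(\Delta_t)$ is a stationary Markov chain with invariant law $\pi$, whose transition matrix $P=(p_{ij})$ has positive entries.
- **(A2)** $(\eta_t)$ is stationary, ergodic, centered, uncorrelated, of variance one, and independent of $(\Delta_t)$.
- **(A3)** $\rho(PA^2)<1$.

Let $\Theta_K$ be the set of such parameters $\theta=(a,P,f)$. The stationary solution of (2.1) is the $L^2$-convergent series
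$$X_t=\sum_{s\le t}f(\Delta_s)\,a(\Delta_{s+1})\cdots a(\Delta_t)\,\eta_s.\tag{2.2}$$

Regime $i$ is *explosive* if $|a_i|>1$. The *tail index* is
$$\kappa(\theta)=\sup\{\beta\ge2:\rho(P|A|^\beta)<1\}\in(2,\infty].$$
Since $\rho(P|A|^\beta)\ge p_{ii}|a_i|^\beta$, we have $\kappa(\theta)<\infty$ exactly when some regime is explosive.

## 3. Variance ratios of the ARHMC(1) model

By Theorem 1 of BBR, the autocovariances are
$$c_k=\mathbb E(X_0X_k)=b'(I-PA^2)^{-1}(PA)^k\mathbf 1,\qquad b=(\pi_if_i^2)_{i\in\mathcal S}.\tag{3.1}$$

**Remark 1.** By the Cayley–Hamilton theorem, $(c_k)$ is a smooth function of $c_0,\dots,c_{K-1}$ and of the $K$ coefficients of the characteristic polynomial of $PA$. This is the ARMA structure recalled above. The Jacobian of any finite set of autocovariances thus has rank at most $2K$, so the rank condition $K^2+K$ in Theorems 2 and 3 of BBR fails for $K\ge2$. We do not use those theorems.

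Following Cochrane (1988) and Lo and MacKinlay (1988), define for $m\ge1$
$$V_m=\mathbb E(X_m-X_0)^2,\qquad \mathrm{VR}(m)=\frac{V_m}{mV_1}=\frac{c_0-c_m}{m(c_0-c_1)}.$$
A large variance ratio means that successive increments reinforce one another. For a general stationary process, $\mathrm{VR}(m)$ can be arbitrarily close to $m$.

Our arguments use the random *impulse response*
$$d_t=f(\Delta_0)\,a(\Delta_1)\cdots a(\Delta_t)\quad(t\ge0),\qquad d_t=0\quad(t<0).$$

**Proposition 1.** *We have*
$$V_m=\sum_{t\in\mathbb Z}\mathbb E(d_{t+m}-d_t)^2.\tag{3.2}$$
*For $\beta>2$, if $\mathbb E|X_0|^\beta<\infty$ then $\rho(P|A|^\beta)<1$. The converse holds when $\mathbb E|\eta_0|^\beta<\infty$.*

The moment criterion is classical for independent errors. Section 7.1 checks that it holds under (A2).

## 4. Main results

### 4.1. Detecting an explosive regime

**Theorem 1.** *If no regime is explosive, then for every $m\ge1$,*
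$$\mathrm{VR}(m)<1+\frac{2}{\sqrt3}=2.1547\ldots$$
*If all the $a_i$ lie in $[0,1]$, then $\mathrm{VR}(m)<2$. Neither constant can be lowered in a bound valid for all $K$ and $m$.*

See Section 7.2 for the proof. The closest precedent we know is the inequality $V_m\le mV_1$ for processes with values $\pm1$, from the study of unit covariances begun by McMillan (1955).

### 4.2. Bounding the tail index

For $\beta>2$, put
$$G=\frac{\beta}{\beta-2},\qquad \Lambda_K(\beta)=\sup\big\{\mathrm{VR}_\theta(m):\ m\ge1,\ \theta\in\Theta_K,\ \rho(P|A|^\beta)<1\big\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K\ge2$ and $\beta>2$,*
$$G^{K-1}\le\Lambda_K(\beta)\le C\beta^4\,G^{K-1}.$$

Sections 7.3 and 7.4 contain the proof. The two bounds have the same order both as $K\to\infty$ and as $\beta\downarrow2$. For instance,
$$\Lambda_K(4)\asymp2^K,\qquad \Lambda_K(8)\asymp(4/3)^K,\qquad \Lambda_2(\beta)\asymp(\beta-2)^{-1}\ \text{ as }\beta\downarrow2.$$

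The mechanism is as follows. A mildly explosive regime amplifies a shock so gradually that $V_1$ hardly changes. The $\beta$-th moment limits how long such a regime may last, and hence limits its mean-square amplification to $G$. The lower bound places $K-1$ such regimes in series. The upper bound shows that cycles, feedback, sign changes and large coefficients gain at most a factor independent of $K$.

**Corollary 1.** *Let $C_1=256\,C$, let $\theta\in\Theta_K$ and let $\mathcal V=\sup_m\mathrm{VR}(m)$.*

*(i) If $\mathbb EX_0^4<\infty$, then $K\ge1+\log_2(\mathcal V/C_1)$.*

*(ii) If $\mathcal V>C_12^{K-1}$, then $\kappa(\theta)\le2+4(C_1/\mathcal V)^{1/(K-1)}$. The exponent $1/(K-1)$ is optimal.*

*(iii) For every $K$, there is a nonempty open subset of $\Theta_2$ whose autocovariances are not those of any $K$-regime model with a finite fourth moment.*

In (iii), the ARMA orders never indicate more than two regimes. The moment assumption of BBR is therefore a restriction on the autocovariances that their estimator fits.

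### 4.3. The information is one-sided

**Proposition 2.** *For every $\theta\in\Theta_K$ and $\beta>2$, some $\tilde\theta\in\Theta_{K+1}$ has the same autocovariances as $\theta$ and satisfies $\kappa(\tilde\theta)\le\beta$.*

Thus, if one extra regime is allowed, the autocovariances can never exclude explosive regimes or heavy tails. Corollary 1 and Proposition 2 are proved in Section 7.5.

## 5. Illustrations

The process $(\Delta_t,\eta_t)$ is ergodic, so
$$\widehat{\mathrm{VR}}_n(m)=\frac{\sum_{t=1}^{n-m}(X_{t+m}-X_t)^2}{m\sum_{t=1}^{n-1}(X_{t+1}-X_t)^2}\longrightarrow\mathrm{VR}(m)\quad\text{a.s.}$$
For a fixed $m$, declare an explosive regime when $\widehat{\mathrm{VR}}_n(m)>1+2/\sqrt3$. Almost surely for large $n$, this rule makes no false declaration, and it detects every model whose variance ratio exceeds the threshold. It needs no estimate of $\theta$ or $K$, no mixing condition and no fourth moment.

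Moderate parameters can trigger the rule. Take $a=(1.05,\,0.99)$, $p_{11}=0.88$, $p_{22}\to1$ and $b\to(1,0)'$. Then (3.1) gives
$$c_m\approx258.73\,(0.99)^m-26.846\,(0.924)^m,\qquad \mathrm{VR}(40)\approx2.74.$$
Every ARHMC(1) model with these autocovariances has an explosive regime.

The question of infinite moments also arises in the application of BBR. Their two-regime fit has $p_{22}a_2^4=0.321\times1.534^4\approx1.78$. Their final three-regime fit has $p_{11}a_1^4=0.474\times1.337^4\approx1.51$. By Proposition 1, both fitted models have an infinite fourth moment. We have not computed the variance ratios of their data.

## 6. Conclusion

In a weak ARHMC(1) model, strongly persistent increments require an explosive regime. With a given number of regimes, they also require heavy tails. The threshold in Theorem 1 is exact and can be applied directly. Theorem 2 settles the order of growth, but our constant $C$ is very large, so it is not yet a numerical test. The exact value of $\Lambda_K(\beta)$ and its order as $\beta\to\infty$ remain open.

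## 7. Proofs

We write $\nabla y_t=y_t-y_{t-1}$, and $\mathbb E_t$ denotes conditional expectation given $\Delta_0,\dots,\Delta_t$. For $0\le l<m$, consider the grid $t_k=l+km$, $k\ge-1$, and set
$$U_l=\sum_{k\ge0}(d_{t_k}-d_{t_{k-1}})^2.$$
By (3.2),
$$V_m=\sum_{l=0}^{m-1}\mathbb EU_l,\qquad V_1=\mathbb E\sum_{t\ge0}(\nabla d_t)^2.\tag{7.1}$$

### 7.1. Proof of Proposition 1

Given the chain, the terms of (2.2) are orthogonal. Stationarity then gives (3.2).

Let $D_k$ be the coefficient of $\eta_{-k}$ in $X_0$. It has the law of $d_k$. By the conditional Jensen inequality,
$$\mathbb E|X_0|^\beta\ge\mathbb E\Big(\sum_kD_k^2\Big)^{\beta/2}\ge\sum_k\mathbb E|d_k|^\beta=\sum_{k}\sum_i\pi_i|f_i|^\beta\big[(P|A|^\beta)^k\mathbf 1\big]_i.$$
The last series converges only if $\rho(P|A|^\beta)<1$. The converse follows from Minkowski's inequality. ∎

The following lemma lets us build examples on the boundary of $\Theta_K$.

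**Lemma 1.** *Let $P$ be a stochastic matrix, possibly with zero entries, such that $\rho(P|A|^\beta)<1$ for some $\beta>2$. Start the chain from a fixed state, put $d_0=1$, and define $V_m$ by (3.2). Then $V_m/(mV_1)$ is a limit of variance ratios of elements of $\Theta_K$ with the same $A$ and with $\rho(P_\theta|A|^\beta)<1$.*

*Proof.* Jensen's inequality gives $\rho(PA^2)<1$. We have
$$V_m=2b'(I-PA^2)^{-1}\{I-(PA)^m\}\mathbf 1,$$
where $b$ is the indicator vector of the initial state, and $V_1\ge1$. This expression is continuous in $(P,b)$. Replace $P$ by $(1-\epsilon)P+\epsilon\mathbf 1\mathbf 1'/K$ and $b$ by $b+\epsilon\mathbf 1$, and choose $f_i^2=b_i/\pi_i$. ∎

In particular, any deterministic response $(1,d_1,\dots,d_n,0,0,\dots)$ with nonzero $d_1,\dots,d_n$ is admissible. Let the chain run through the states $0,1,\dots,n+1$ and stay in the last one, with $a_t=d_t/d_{t-1}$ and $a_0=a_{n+1}=0$.

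### 7.2. Proof of Theorem 1

Put $\lambda=1+2/\sqrt3$, so that $3\lambda(\lambda-2)=1$. For all real $u,v$,
$$(u+v)^2\le(\lambda-1)(u^2-v^2)+4\lambda v^2.\tag{7.2}$$
Indeed, the difference of the two sides is $(\lambda-2)u^2-2uv+3\lambda v^2$, which is a perfect square.

**⋄ The bounds.** If no regime is explosive, then $|d_t|$ is nonincreasing for $t\ge0$. Let $y_k=d_{t_k}$ and $k\ge1$.

If $y_{k-1}y_k\ge0$, then
$$(y_k-y_{k-1})^2\le y_{k-1}^2-y_k^2\le(\lambda-1)(y_{k-1}^2-y_k^2).$$
If $y_{k-1}y_k<0$, then $d$ changes sign at some $t\in(t_{k-1},t_k]$, and $(\nabla d_t)^2\ge4y_k^2$. So (7.2) gives
$$(y_k-y_{k-1})^2\le(\lambda-1)(y_{k-1}^2-y_k^2)+\lambda(\nabla d_t)^2.$$
Summing over $k$,
$$U_l\le y_0^2+(\lambda-1)y_0^2+\lambda\sum_{t\ge1}(\nabla d_t)^2\le\lambda\sum_{t\ge0}(\nabla d_t)^2.$$
Equality would require that $d$ move only by sign changes that preserve its modulus. This is impossible, since $d_0\ne0$ and $\sum d_t^2<\infty$ a.s.

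When all $a_i\in[0,1]$, only the first case occurs, and $U_l\le2d_0^2<2\sum_t(\nabla d_t)^2$. Both bounds now follow from (7.1).

**⋄ Optimality.** Let $x\in(0,1)$ and $\ell<m$. Form a deterministic response from $n$ segments, followed by zeros. Segment $k\in\{0,\dots,n-1\}$ equals $(-x)^k$ for $m$ steps and then moves linearly to $x(-x)^k$ in $\ell$ steps. Its modulus is nonincreasing, so Lemma 1 applies with all $|a_i|\le1$.

We have
$$V_1\le1+\frac{4x^2+1/\ell}{1-x^2},\qquad V_m\ge(m-\ell)\Big\{1+(1+x)^2\sum_{k=0}^{n-2}x^{2k}\Big\}.$$
The second bound counts the pairs $(t,t+m)$ that straddle the origin or lie on consecutive plateaus. Let $m\to\infty$, and then $\ell,n\to\infty$. The resulting lower bound on $V_m/(mV_1)$ tends to $(2+2x)/(1+3x^2)$, which equals $\lambda$ at $x=2/\sqrt3-1$.

For nonnegative coefficients, take $n=1$. Then $V_1\le1+1/\ell+x^2$ and $V_m\ge2m-\ell$. Let $m\to\infty$, $\ell\to\infty$ and $x\to0$. ∎

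### 7.3. Proof of the lower bound in Theorem 2

Fix $\gamma>\beta$ and let $\epsilon\to0$. For $k<K$, put
$$a_k=1+\epsilon,\qquad p_{kk}=1-\gamma\epsilon,\qquad p_{k,k+1}=\gamma\epsilon.$$
Let state $K$ be absorbing, with $a_K=1-\epsilon^2$, and start from state 1. The matrix $P|A|^\beta$ is triangular, with diagonal entries less than one for small $\epsilon$. So Lemma 1 applies.

Since $1-(1+\epsilon)^2(1-\gamma\epsilon)\sim(\gamma-2)\epsilon$, induction on $k$ shows that the mean square of $d$ on entering each state is $O(1)$. The expected sum of $d_t^2$ is then $O(\epsilon^{-1})$ in each state $k<K$ and $O(\epsilon^{-2})$ in state $K$. Hence
$$V_1=1+\epsilon^2O(\epsilon^{-1})+\epsilon^4O(\epsilon^{-2})\to1.$$

Let $\tau$ be the entrance time into state $K$. Then $\epsilon\tau$ converges in law to a Gamma variable $\Gamma$ with shape $K-1$ and rate $\gamma$, and $d_\tau^2$ converges in law to $e^{2\Gamma}$. Take $m=\lceil\epsilon^{-3/2}\rceil$ and $m_0=\lceil\epsilon^{-5/4}\rceil$. Keeping only the terms $t<0$ in (3.2),
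$$V_m\ge\sum_{t=0}^{m-1}\mathbb Ed_t^2\ge(m-m_0)(1-\epsilon^2)^{2m}\,\mathbb E\big(d_\tau^2\mathbb 1_{\{\tau\le m_0\}}\big).$$
Fatou's lemma gives
$$\liminf \frac{V_m}{m}\ge\mathbb Ee^{2\Gamma}=\Big(\frac{\gamma}{\gamma-2}\Big)^{K-1}.$$
Let $\gamma\downarrow\beta$. ∎

### 7.4. Proof of the upper bound in Theorem 2

We attach a weight to each regime so that the weighted squared response is a supermartingale, up to a multiple of its squared increments. This is in the spirit of the special-function method of Burkholder (1984). The key fact is that the moment condition limits the ratio of consecutive squared weights to about $G$.

Assume $\rho(P|A|^\beta)<1$ and put $\delta=1/(3\beta)$. Then
$$\delta<1/6,\qquad(1+\delta)^6\le e^{2/\beta}\le G.\tag{7.3}$$
For $w\in[1,\infty)^K$ with ordered values $w_{(1)}\le\dots\le w_{(K)}$, define
$$\omega=w_{(2)},\quad W=w_{(K)},\quad \hat w_i=\max(w_i,\omega),\quad \mu_i=\frac{\delta\,\omega^2}{G\,\hat w_i^2},\quad L=\frac{W^2}{\delta},$$
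$$\Phi_i(w)=\sum_jp_{ij}\Big\{a_j^2w_j^2+\mu_i(|a_j|w_j-w_i)^2-L(a_j-1)^2\Big\}.$$
Call the gap $k\in\{1,\dots,K-1\}$ *small* if $w_{(k+1)}\le(1+\delta)w_{(k)}$, and *large* otherwise. Let $r$ be the number of small gaps.

**Lemma 2.** *There is a vector $w\in[1,\infty)^K$ such that $\Phi_i(w)\le w_i^2$ for all $i$ and*
$$W^2/\omega^2\le e^7\,G^{K-2}(1+\delta)^{-4(r-1)}.\tag{7.4}$$

*Proof.* Let $H^2=2e^7G^{K-1}$. By Brouwer's theorem, there is $w\in[1,H]^K$ with
$$w_i^2=\min\{H^2,\max(1,\Phi_i(w))\}\quad\text{for all }i.$$
Thus $\Phi_i(w)\ge w_i^2$ when $w_i>1$, and $\Phi_i(w)\le w_i^2$ when $w_i<H$. Put
$$\xi_{ij}=\frac{|a_j|w_j}{w_i},\qquad\psi_{ij}=\xi_{ij}^2-1+\mu_i(\xi_{ij}-1)^2-\frac{L(a_j-1)^2}{w_i^2}.$$
Then $\sum_jp_{ij}\psi_{ij}\ge0$ whenever $w_i>1$.

For $\xi\ge0$, convexity gives
$$\xi^\beta-1-\frac\beta2\Big\{\xi^2-1+\frac{(\xi-1)^2}{G}\Big\}=\xi\big\{\xi^{\beta-1}-1-(\beta-1)(\xi-1)\big\}\ge0.$$
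As $\mu_i\le1/G$, it follows that $\frac\beta2\psi_{ij}\le\xi_{ij}^\beta-1$.

*Claim.* If $T$ is a nonempty set of states on which $w>1$, then $1+\psi_{ij}>1/G$ for some $i\in T$ and $j\notin T$.

Suppose not. Then $\frac\beta2\psi_{ij}\le-1$ for all $i\in T$ and $j\notin T$, because $1/G-1=-2/\beta$. Hence, for $i\in T$,
$$0\le\frac\beta2\sum_jp_{ij}\psi_{ij}\le\sum_{j\in T}p_{ij}\xi_{ij}^\beta-1.$$
The nonzero vector $z=(w_i^\beta\mathbb 1_{\{i\in T\}})_i$ then satisfies $P|A|^\beta z\ge z$. This contradicts $\rho(P|A|^\beta)<1$ and proves the claim.

Applying the claim to $T=\mathcal S$ shows that $w_{(1)}=1$.

Now consider a large gap with ends $x<x'$, so that $x'\ge\omega$. Let $T=\{i:w_i\ge x'\}$ and $\mu=\delta\omega^2/(Gx'^2)$, which bounds $\mu_i$ on $T$. We use $(\xi-1)^2\le\xi^2+1$ and
$$\sup_a\{ua^2-L(a-1)^2\}=\frac{u}{1-u/L}\qquad(0<u<L).$$
With $u=(1+\mu)x^2\le2x^2<L$, they give, for $i\in T$ and $j\notin T$,
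$$1+\psi_{ij}\le\mu+\frac{(1+\mu)x^2}{x'^2(1-2x^2/L)}.$$
By the claim, the right-hand side exceeds $1/G$. Since $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$,
$$\frac{x'^2}{x^2}\le\frac{G(1+\mu)}{(1-G\mu)(1-2x^2/L)}\le G\exp\Big(3\delta\frac{\omega^2}{x'^2}+4\delta\frac{x^2}{W^2}\Big).$$

From one large gap to the next, both $x$ and $x'$ grow by a factor of at least $1+\delta$. So the sums of $\omega^2/x'^2$ and of $x^2/W^2$ over all large gaps are each at most $\sum_{n\ge0}(1+\delta)^{-2n}\le1/\delta$. The product of the squared ratios of any $n$ large gaps is therefore at most $e^7G^n$. By (7.3), a small gap has squared ratio at most $G(1+\delta)^{-4}$.

Multiplying over all gaps gives $W^2\le e^7G^{K-1}<H^2$, so $\Phi_i(w)\le w_i^2$ for every $i$. Multiplying over the gaps $2,\dots,K-1$, at least $r-1$ of which are small, gives (7.4). ∎

**Lemma 3.** *Let $(M_t)$ be nonnegative, adapted and square integrable. Put $u_t=M_t^2-\mathbb E_tM_{t+1}^2$ and $s_t=\mathbb E_t(\nabla M_{t+1})^2$. For bounded stopping times $\sigma\le\tau$,*
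$$\mathbb E_\sigma(M_\tau-M_\sigma)^2\le9\,\mathbb E_\sigma\sum_{\sigma\le t<\tau}(|u_t|+s_t).$$

*Proof.* Let $y=M_\sigma$. If $y=0$, the bound follows by telescoping $M_t^2$. Otherwise put
$$R(x)=\sqrt{x^2+y^2},\qquad F(x)=\{R(x)-\sqrt2y\}^2=x^2+3y^2-2\sqrt2\,yR(x).$$
Then $F(y)=0$ and $(x-y)^2\le(1+\sqrt2)^2F(x)$ for $x\ge0$. Since $R$ is convex,
$$F(x')-F(x)\le\Big(1-\frac{\sqrt2y}{R(x)}\Big)(x'^2-x^2)+\frac{\sqrt2y}{R(x)}(x'-x)^2.$$
As $0<y/R\le1$, we obtain $\mathbb E_tF(M_{t+1})-F(M_t)\le|u_t|+\sqrt2s_t$ for $t\ge\sigma$. Sum from $\sigma$ to $\tau$ and use $\sqrt2(1+\sqrt2)^2<9$. ∎

We now prove the upper bound. Take $w$ from Lemma 2 and fix the grid $(t_k)$. Below, $\lesssim$ hides absolute constants only. Put
$$x_t=|d_t|,\qquad M_t=w_{\Delta_t}x_t,\qquad q_t=\mathbb E_t(\nabla d_{t+1})^2,\qquad h_t=\frac{|u_t|+s_t}{\hat w_{\Delta_t}^2},\qquad B=\frac{GW^2}{\delta^2\omega^2}\ge1,$$
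with $u_t$ and $s_t$ as in Lemma 3.

**⋄ Step 1: a global estimate.** Multiplying $\Phi_i(w)\le w_i^2$ by $x_t^2$ gives
$$u_t+Lq_t\ge\mu_{\Delta_t}s_t\ge0.$$
Since $\sum_t\mathbb Ed_t^2<\infty$ and $W^2\le L$,
$$\mathbb E\sum_{t\ge0}(u_t+Lq_t)=\mathbb EM_0^2+L\,\mathbb E\sum_{t\ge0}q_t\le LV_1.$$
Hence $\mathbb E\sum_t\mu_{\Delta_t}s_t\le LV_1$ and $\mathbb E\sum_t|u_t|\le2LV_1$. By the definitions of $\mu_i$ and $L$,
$$\mathbb E\sum_{t\ge0}h_t\le2BV_1.\tag{7.5}$$

**⋄ Step 2: breaks.** The large gaps divide the states into *clusters*, each with at most $r+1$ states. Call $t\ge0$ a *break* if $t=0$, if $a(\Delta_t)<0$, or if $\Delta_{t-1}$ and $\Delta_t$ lie in different clusters.

In the first two cases, $x_t\le|\nabla d_t|$. In the third case, write $i=\Delta_{t-1}$ and $j=\Delta_t$. Then
$$(w_j-w_i)x_t=\nabla M_t-w_i\nabla x_t,\qquad|w_j-w_i|\ge\tfrac\delta2\max(w_i,w_j)\ge\tfrac\delta2\hat w_i.$$
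So $x_t\le(2/\delta)(|\nabla M_t|/\hat w_i+|\nabla d_t|)$, and (7.5) yields
$$\mathbb E\sum_{t\text{ break}}x_t^2\lesssim\delta^{-2}BV_1.\tag{7.6}$$

Let $0=\sigma_0<\sigma_1<\cdots$ enumerate the breaks together with the nonnegative grid points. These are bounded stopping times. If $(t_{k-1},t_k]$ contains no break, then $|d_{t_k}-d_{t_{k-1}}|=|x_{t_k}-x_{t_{k-1}}|$. If its first and last breaks are $v$ and $v'$, then
$$|d_{t_k}-d_{t_{k-1}}|\le|x_v-x_{t_{k-1}}|+x_v+x_{v'}+|x_{t_k}-x_{v'}|,$$
where the first two terms may be omitted when $k=0$. Therefore
$$U_l\le4\sum_{n\ge0}(x_{\sigma_{n+1}}-x_{\sigma_n})^2+8\sum_{t\text{ break}}x_t^2.\tag{7.7}$$
We split the first sum according to the cluster of $\Delta_{\sigma_n}$.

**⋄ Step 3: clusters with one state.** Let $v<v'$ be consecutive breaks with $\Delta_v$ in such a cluster. The time $v'$ is a.s. finite by (A1). On $[v,v'-1]$ the chain is constant, so $x$ is monotone. The total variation of $x$ on $[v,v']$ is thus at most $x_v+x_{v'}+2|\nabla d_{v'}|$. Its square bounds the terms of the first sum in (7.7) that come from $[v,v']$. By (7.6), the total expected contribution of these clusters is $\lesssim\delta^{-2}BV_1$.

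**⋄ Step 4: clusters with several states.** Let $\sigma=\sigma_n$ and $\sigma'=\sigma_{n+1}$, and suppose that the cluster $\mathcal I$ of $\Delta_\sigma$ has at least two states. The chain stays in $\mathcal I$ on $[\sigma,\sigma')$. Let $\underline w=\min_{\mathcal I}w$. Since $\max_{\mathcal I}w\ge\omega$, we have $\hat w_i\le(1+\delta)^r\underline w$ on $\mathcal I$. Put
$$N_t=\frac{M_t-M_\sigma}{\underline w},\qquad\mathcal E=(1+\delta)^{2r}\,\mathbb E_\sigma\sum_{\sigma\le t<\sigma'}h_t.$$
Then $\mathbb E_\sigma\sum_{\sigma<t\le\sigma'}(\nabla N_t)^2\le\mathcal E$. Together with Lemma 3, this gives, for every stopping time $\tau\in(\sigma,\sigma']$,
$$\mathbb E_\sigma N_\tau^2\le9\mathcal E,\qquad\mathbb E_\sigma N_{\tau-1}^2\le16\mathcal E.\tag{7.8}$$

Let $\phi(j)=M_\sigma/w_j$. Then $\phi(\Delta_\sigma)=x_\sigma$, and $|x_t-\phi(\Delta_t)|\le|N_t|$ on $[\sigma,\sigma')$.

For $j\in\mathcal I\setminus\{\Delta_\sigma\}$, let $\tau_j$ be the minimum of $\sigma'$ and the first visit to $j$ after $\sigma$. The edges $(\Delta_{\tau_j-1},j)$ with $\tau_j<\sigma'$ form a tree rooted at $\Delta_\sigma$ that contains $\Delta_{\sigma'-1}$. This is the first-entrance tree used by Aldous (1990). Following it from $\Delta_\sigma$ to $\Delta_{\sigma'-1}$ gives
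$$|x_{\sigma'}-x_\sigma|\le|\nabla x_{\sigma'}|+|N_{\sigma'-1}|+\sum_{j:\ \tau_j<\sigma'}\big(|\nabla x_{\tau_j}|+|N_{\tau_j}|+|N_{\tau_j-1}|\big).$$
The increments of $x$ here occur at distinct times, and there are at most $r+1$ of them. The Cauchy–Schwarz inequality and (7.8) then give
$$\mathbb E_\sigma(x_{\sigma'}-x_\sigma)^2\lesssim(r+1)\,\mathbb E_\sigma\sum_{\sigma\le t<\sigma'}q_t+(r+1)^2\mathcal E.$$
Summing over $n$ and using (7.5), the total expected contribution of these clusters is $\lesssim(r+1)^2(1+\delta)^{2r}BV_1$.

**⋄ Step 5: conclusion.** We have $(r+1)\delta\le(1+\delta)^r$. Hence (7.6), (7.7) and Steps 3 and 4 give
$$\mathbb EU_l\lesssim\delta^{-2}(1+\delta)^{4r}BV_1=\delta^{-4}(1+\delta)^{4r}\,G\,\frac{W^2}{\omega^2}\,V_1.$$
By (7.4), the dependence on $r$ cancels, and $\mathbb EU_l\lesssim\beta^4G^{K-1}V_1$. The upper bound follows from (7.1). ∎

### 7.5. Proofs of Corollary 1 and Proposition 2

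*Proof of Corollary 1.* Part (i) follows from Proposition 1 and Theorem 2 with $\beta=4$.

For (ii), let $y=(C_1/\mathcal V)^{1/(K-1)}<1/2$. Suppose that $\kappa(\theta)>2/(1-y)$, and choose $\beta$ strictly between $2/(1-y)$ and $\min(\kappa(\theta),4)$. Jensen's inequality gives $\rho(P|A|^\beta)<1$, and $G<1/y$. Theorem 2 then gives $\mathcal V\le C_1G^{K-1}<\mathcal V$, a contradiction. So $\kappa(\theta)\le2/(1-y)\le2+4y$.

For optimality, the lower bound of Theorem 2 provides, for each $\beta>2$, a model with $\kappa\ge\beta$ and $\mathcal V\ge G^{K-1}/2$. For this model,
$$\kappa-2\ge\beta/G\ge2(2\mathcal V)^{-1/(K-1)},$$
and $\mathcal V\to\infty$ as $\beta\downarrow2$.

For (iii), Theorem 2 shows that the variance ratios are unbounded on $\Theta_2$. The set on which some $\mathrm{VR}(m)$ exceeds $C_12^{K-1}$ is therefore open and nonempty, and (i) applies. ∎

*Proof of Proposition 2.* Fix $\gamma\in(2,\beta)$ and put $\ell=\epsilon^{-1/\gamma}$. Let $(\zeta_t)$ be i.i.d. and independent of $(\Delta_t,\eta_t)$, equal to $(1-\epsilon)\ell$ with probability $\epsilon$ and to $-\epsilon\ell$ otherwise. Then $\mathbb E\zeta_0=0$, and $\mathbb E\zeta_0^2\to0$ as $\epsilon\to0$.

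Replace $a(\Delta_t)$ by $a(\Delta_t)+\zeta_t\mathbb 1_{\{\Delta_t=K\}}$. This splits regime $K$ in two and gives a $(K+1)$-state chain with positive transitions. Let $A_2$ be the matrix $A^2$ with $\mathbb E\zeta_0^2$ added to its last diagonal entry. For small $\epsilon$, we have $\rho(PA_2)<1$, and the vector defined by
$$\tilde b'=b'(I-PA^2)^{-1}(I-PA_2)$$
is positive, since it tends to $b'$. Take $\tilde f_i^2=\tilde b_i/\pi_i$, with the same value on both copies of regime $K$.

Averaging over $\zeta$, the new autocovariances are $\tilde b'(I-PA_2)^{-1}(PA)^k\mathbf 1=c_k$. Finally, one diagonal entry of $\tilde P|\tilde A|^\beta$ equals $\epsilon p_{KK}|a_K+(1-\epsilon)\ell|^\beta$, which tends to infinity. So $\kappa(\tilde\theta)\le\beta$ for small $\epsilon$. ∎
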